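\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large On Hoeffding's inequality for Markov chains\\ in exponential type Orlicz spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We characterize the Markov chains that satisfy Hoeffding's inequality for all centered, time-dependent observables in the Orlicz space generated by $\exp(|x|^p)-1$ ($1\le p<\infty$). They are exactly the hypercontractive chains, and the best constant is the hypercontractivity time, up to factors depending only on $p$. For every other chain the triangle inequality cannot be improved. We also find the order of the best constant when the tail exponent $p$ is relaxed to any $s\in[1,p]$. These results need neither reversibility nor stationarity. For stationary strongly mixing chains we determine when the ergodic averages of each single observable in the space converge exponentially fast in probability.
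\end{abstract}

\section{Introduction}

For $1\le p<\infty$ let $L_{\psi_p}$ be the Orlicz space generated by $\psi_p(x)=\exp(|x|^p)-1$, with the Luxemburg norm $\|\cdot\|_{\psi_p}$, and let $p'=p/(p-1)$. Put $\varphi_p(x)=x^2/2$ for $|x|\le1$ and $\varphi_p(x)=|x|^p/p-1/p+1/2$ otherwise. The function $\varphi_\infty$ is $x^2/2$ on $[-1,1]$ and infinite elsewhere. Zajkowski \cite{Z}, following Buldygin and Kozachenko \cite{BK}, considered the norm
$$
\tau_p(X):=\inf\big\{K>0:\ \E\exp(tX)\le\exp\varphi_{p'}(Kt)\ \text{ for all }t\in\mathbb{R}\big\}
$$
and proved its equivalence with $\|\cdot\|_{\psi_p}$ on centered random variables. For independent summands this norm gives inequalities of Hoeffding's type \cite{H} at once. For dependent summands only the triangle inequality is used in \cite{Z}. Our aim is to determine what is true for Markov chains.

Let $(\xi_i)_{i\in\mathbb{Z}}$ be any Markov chain: the past and the future are conditionally independent given the present. A finite or one-sided chain is extended by constants. An \emph{observable at time $i$} is a real random variable $X_i=f_i(\xi_i)$. For $1\le s\le p$ we ask for which $T\ge1$ the inequality
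\begin{equation}\label{mgf}
\E\exp\Big(\sum_iX_i\Big)\le\exp\Big(\frac1T\sum_i\varphi_{s'}\big(T\tau_p(X_i)\big)\Big)
\end{equation}
holds for all finite families of centered observables in $L_{\psi_p}$. By the exponential Markov inequality it implies that, for all $i$, $n$ and $x>0$,
\begin{equation}\label{tail}
\P\Big(\frac1n\sum_{l=i+1}^{i+n}X_l\ge x\Big)\le\exp\Big(-\frac nT\varphi_s(x)\Big)\qquad\text{if all }\tau_p(X_l)\le1.
\end{equation}
Thus $n$ steps of the chain are worth $n/T$ independent variables from $L_{\psi_s}$. For $p=s=2$, inequality (\ref{mgf}) is the sub-gaussian Hoeffding inequality $\tau_2(\sum X_i)^2\le T\sum\tau_2(X_i)^2$. For $p=s=1$ it is Bernstein's inequality for sub-exponential variables.

Let us recall what is known. For bounded observables a spectral gap suffices; see Le\'on and Perron \cite{LP}, Fan, Jiang and Sun \cite{FJS}, and the recent proof of Kachaiev \cite{K}. For unbounded sub-gaussian observables it does not suffice \cite{FJS}. Other estimates for unbounded observables follow from a spectral gap \cite{NRR}, from regeneration \cite{AB} or from mixing rates \cite{MPR}. In continuous time, logarithmic and related Sobolev inequalities give deviation bounds (Wu \cite{W}, Cattiaux and Guillin \cite{CG}). For reversible processes such bounds are equivalent to transportation-information inequalities (Guillin et al.\ \cite{GLWY}). The closest result is the checkerboard estimate of Guerra, Rosen and Simon \cite{GRS}, which derives a H\"older inequality for products of observables from hypercontractivity. It gives (\ref{mgf}) for $s=p$; compare also the relation between hypermixing and hypercontractivity in \cite[Ch.~V]{DS}.

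We give a condition which is both necessary and sufficient, for every chain. Write $\E_iY=\E(Y\,|\,\xi_i)$, and let $\kappa(u)$ be the least lag from which on
$$
\|\E_iY\|_4\le\tfrac12\|Y\|_2+e^{-u}\|Y\|_\infty
$$
for all bounded centered observables $Y$ (Definition \ref{kappa}). In the main Theorem \ref{main} we show that the best $T$ in (\ref{mgf}), and also in (\ref{tail}), equals
$$
\sup_{u\ge1}\ \kappa(u)\,u^{s/p-1}
$$
up to factors depending only on $p$ and $s$. For $s=p$ this is, within a factor of 3, the number of steps after which the transition operators contract $L_2$ into $L_4$. To the best of our knowledge the lower bound is new for all $s$, and the upper bound is new for $s<p$. The latter applies to some chains with no spectral gap in $L_2$ (Example \ref{exa2}).

Section 3 contains three further results. Theorem \ref{dich} says that any gain over the triangle inequality for $\tau_p$, for one fixed number of consecutive summands, already implies (\ref{mgf}) with $s=p$. Theorem \ref{cramer} concerns a single observable of a stationary strongly mixing chain. It shows in particular that Cram\'er's condition guarantees exponential decay of large deviations if and only if the chain is hypercontractive. Theorem \ref{exact} gives, for a stationary reversible chain and $s=p$, the exact best constant that is valid for any number of independent copies of the chain.

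\section{The best constant in Hoeffding's inequality}

We use the following facts from \cite[Lem.~2.1, Lem.~2.6, Th.~2.7]{Z}. The convex conjugate of $\varphi_s$ is $\varphi_{s'}$. On centered random variables the norms $\tau_p(X)$, $\|X\|_{\psi_p}$ and $\sup_{r\ge1}r^{-1/p}\|X\|_r$ are equivalent, with constants depending only on $p$. It is elementary that, for $1\le a\le\infty$ and $\lambda\ge1$,
\begin{equation}\label{phi}
\varphi_a(\lambda x)\ge\lambda^{\min(2,a)}\varphi_a(x),\qquad \varphi_a(x)\ge\varphi_1(x)\ge\tfrac12\min(x^2,|x|).
\end{equation}

A \emph{weight} is a nondecreasing function $\omega$ on $[1,\infty)$ such that $\omega(1)=1$ and $u/\omega(u)$ is nondecreasing. We put $\|X\|_\omega=\sup_{r\ge1}\|X\|_r/\omega(r)$. Since $e^{-v/r}\le\min(1,r/v)$, every weight satisfies
\begin{equation}\label{weight}
e^{-v/r}\le\omega(r)/\omega(v)\qquad(r,v\ge1).
\end{equation}

\begin{defn}\label{kappa}
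For $u\ge1$ let $\kappa(u)$ be the least integer $k\ge1$ such that
\begin{equation}\label{hyp}
\|\E_iY\|_4\le\tfrac12\|Y\|_2+e^{-u}\|Y\|_\infty
\end{equation}
for all $i$ and all bounded centered observables $Y$ at times $j\ge i+k$. If there is no such $k$, then $\kappa(u)=\infty$. For a weight $\omega$ put
$$
h_\omega=\sup_{u\ge1}\kappa(u)\omega(u)/u\in[1,\infty].
$$
If $\omega(u)=u^\gamma$ with $0<\gamma\le1$, we write $h_\gamma$.
\end{defn}

The remainder in (\ref{hyp}) is modelled on the weak Poincar\'e inequalities of R\"ockner and Wang \cite{RW}.

\begin{rem}\label{hyprem}
Let $k_0$ be the least $k\ge1$ such that $\|\E_iY\|_4\le\|Y\|_2$ for all $i$ and all observables $Y$ at time $i+k$. We call $k_0$ the \emph{hypercontractivity time}, and we call the chain \emph{hypercontractive} if $k_0<\infty$. Then
$$
k_0\le h_1\le3k_0.
$$
Indeed, let $Y$ be bounded and centered, $y=\|Y\|_2$ and $Z=\E_iY$. At lag $h_1$ we have $\|Z\|_4\le y/2$, and so $\E(1+Z)^4\le1+\frac32y^2+\frac12y^3+\frac1{16}y^4\le(1+y^2)^2$. By homogeneity and approximation, $k_0\le h_1$. At lag $k_0$, expanding $\|1+tZ\|_4\le\|1+tY\|_2$ at $t=0$ gives $\|Z\|_2\le y/\sqrt3$. Hence $\|Z\|_4\le y/3$ from lag $3k_0$ on.
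\end{rem}

By a \emph{pair of lag} $j-i\ge1$ we mean events $A\in\sigma(\xi_i)$ and $B\in\sigma(\xi_j)$ with $\P(A\cap B)>0$. With a pair we associate the numbers $w$ and $m$ given by
$$
\P(A\cap B)=e^{-w}=e^m\,\P(A)\P(B).
$$
Note that $m\le w$. The first lemma says that a large correlation between $A$ and $B$ must be carried by rare events at every intermediate time.

\begin{lem}\label{bridge}
For any pair and any $L>0$ there are events $E_l\in\sigma(\xi_l)$, $i<l\le j$, such that
$$
\P(E_l)\le Le^{-m}\qquad\text{and}\qquad\P(E_l^c\,|\,A\cap B)\le1/L.
$$
In particular, let $1\le k\le j-i$. If $L=4$, then at least half of $E_{i+1},\dots,E_{i+k}$ occur with probability at least $e^{-w}/2$. If $L=2k$, then all of them occur with probability at least $e^{-w}/2$.
\end{lem}
\begin{proof}
Take $E_l=\{\E_l1_A\ge e^m\P(A)/L\}$. The first bound is Markov's inequality. By conditional independence,
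$$
\P(A\cap B\cap E_l^c)=\E\big(1_{E_l^c}\,\E_l1_A\,\E_l1_B\big)\le e^m\P(A)\P(B)/L=\P(A\cap B)/L.
$$
The last two claims follow from Markov's inequality, conditionally on $A\cap B$, for the number of events that fail.
\end{proof}

\begin{lem}\label{sets}
For every $m_0\ge1$ there is $\eta(m_0)>0$ with the following property. Let $\omega$ be a weight, let $T\ge1$, and suppose that:\\
1. every pair with $m>\max(m_0,w/5)$ has lag at most $Tw/\omega(w)$;\\
2. $\|\E_j1_A-\P(A)\|_1\le\eta(m_0)$ whenever $A\in\sigma(\xi_i)$ and $j\ge i+T$.\\
Then $h_\omega\le7T$.
\end{lem}
\begin{proof}
Fix $u\ge1$ and $j-i>6Tu/\omega(u)$. By condition 1, a pair of this lag with $w\le6u$ satisfies $m\le m_0+w/5$. Since $\P(A)\P(B)=e^{-w-m}$, we get for all $A\in\sigma(\xi_i)$ and $B\in\sigma(\xi_j)$
\begin{equation}\label{setbound}
\P(A\cap B)\le e^{m_0}\big(\P(A)\P(B)\big)^{5/6}+e^{-6u}.
\end{equation}
Let $Y$ be a centered observable at time $j$ with $\|Y\|_2\le1$ and $\|Y\|_\infty\le e^u$, and let $Z=\E_iY$. By homogeneity, it suffices to show that $\|Z\|_4\le1/2$.

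For $0<x\le e^u$ take $A=\{|Z|>x\}$. By (\ref{setbound}) and Chebyshev's inequality,
\begin{equation}\label{layer}
x\P(A)\le\E|Y|1_A=\int_0^{e^u}\P\big(A\cap\{|Y|>y\}\big)\,dy\le\tfrac52e^{m_0}\P(A)^{5/6}+x^{-5}.
\end{equation}
Hence $\P(|Z|>x)\le(5e^{m_0}/x)^6$. This is trivially true also for $x>e^u$, so $\|Z\|_5\le C(m_0)$.

Now take $A=\{Z>0\}$. By condition 2,
$$
\|Z\|_1=2\E Y1_A=2\E Y\big(\E_j1_A-\P(A)\big)\le2\sqrt{\eta(m_0)}.
$$
Therefore $\|Z\|_4\le\|Z\|_1^{1/16}\|Z\|_5^{15/16}\le1/2$ if $\eta(m_0)$ is small enough.
\end{proof}

We turn to the upper bound. Because of the remainder in (\ref{hyp}), we cannot estimate the moment generating function by a product of operator norms. Instead we show that the densities of the tilted chain stay bounded in $L_{3/2}$. To control an event of probability $e^{-u}$ we go back $\kappa(u)$ steps, so that each level is treated on its own time scale.

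\begin{lem}\label{bern}
There are absolute constants $\varepsilon,C>0$ with the following property. Let $\omega$ be a weight with $h=h_\omega<\infty$, and let $X_1,\dots,X_n$ be centered observables with $a_i:=\|X_i\|_\omega\le\varepsilon/h$. Then
$$
\E\exp\Big(\sum_{i=1}^nX_i\Big)\le\exp\Big(Ch\sum_{i=1}^na_i^2\Big).
$$
\end{lem}
\begin{proof}
Put $S_i=X_1+\dots+X_i$, with $S_i=0$ for $i\le0$. Let $Z_i=\E e^{S_i}$ and $W_i=\E_ie^{S_i}/Z_i$. By the Markov property,
\begin{equation}\label{markov}
\E\big(e^{S_i}F\big)=Z_i\,\E(W_iF)
\end{equation}
for every nonnegative function $F$ of $(\xi_l)_{l\ge i}$. Fix an absolute constant $K\ge1$ such that $4(6K)^{5/4}\le K^{3/2}$.

\emph{Step 1: $Z_i<\infty$ and $\|W_i\|_{3/2}\le K$ for all $i\le n$.} This is clear for $i\le0$. Suppose that it holds at all times before $i$. Let $u\ge1$, $k=\kappa(u)\le hu/\omega(u)$ and $R=S_i-S_{i-k}$. By the triangle inequality,
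$$
\|R\|_r\le\varepsilon u\,\omega(r)/\omega(u)\le\varepsilon\max(u,r)\qquad(r\ge1).
$$
Expanding the exponential, for small $\varepsilon$ we get
$$
\E e^{9|R|}\le e^{9\varepsilon u}+\sum_{r\ge1}(9e\varepsilon)^r\le2e^{9\varepsilon u}.
$$
Write $W=W_{i-k}$. By (\ref{markov}) we have $Z_i/Z_{i-k}=\E We^R$, which is finite by H\"older's inequality. Since $\E W=1$, Jensen's inequality gives
$$
Z_i/Z_{i-k}\ge\exp(\E WR)\ge\exp(-K\|R\|_3)\ge e^{-3K\varepsilon u}.
$$
Let $B\in\sigma(\xi_i)$ have probability $e^{-u}$. Applying (\ref{hyp}) to $1_B-\P(B)$, we obtain $\|\E_{i-k}1_B\|_4\le3e^{-u/2}$. Hence
$$
\|W1_B\|_{9/8}=\big(\E\,W^{9/8}\,\E_{i-k}1_B\big)^{8/9}\le\|W\|_{3/2}\,\|\E_{i-k}1_B\|_4^{8/9}\le3Ke^{-4u/9}.
$$
If $(3K+1)\varepsilon\le4/9-2/5$, these estimates give
$$
\E W_i1_B=\frac{Z_{i-k}}{Z_i}\,\E We^R1_B\le e^{3K\varepsilon u}\|e^R\|_9\|W1_B\|_{9/8}\le6K\,\P(B)^{2/5}.
$$
The resulting bound is trivial when $\P(B)>1/e$, so it holds for every $B\in\sigma(\xi_i)$. Take $B=\{W_i>x\}$ and use $\P(B)\le\E W_i1_B/x$. With $x_0=(6K)^{5/2}$ we find that $\E W_i1_B\le\min(1,(x_0/x)^{2/3})$. Consequently
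$$
\E W_i^{3/2}=\frac12\int_0^\infty x^{-1/2}\,\E W_i1_{\{W_i>x\}}\,dx\le4\sqrt{x_0}\le K^{3/2},
$$
which completes the induction.

\emph{Step 2: decay of conditional expectations.} Let $N\ge1$ be an integer and $j-i\ge hN^2$. Since $\kappa(N)\le hN$, we can apply (\ref{hyp}) with $u=N$ on $N$ consecutive intervals. For a bounded centered observable $Y$ at time $j$ this gives
$$
\|\E_iY\|_4\le(2^{-N}+2e^{-N})\|Y\|_\infty.
$$
Since $\|X_j\|_r\le ra_j$ for all $r\ge1$, the part of $X_j$ where $|X_j|>Na_j$ has $L_4$-norm at most $Ca_je^{-cN}$. Taking for $Y$ the other part, centered, we conclude that
\begin{equation}\label{decay}
\|\E_iX_j\|_4\le Ca_j\exp\big(-c\sqrt{(j-i)/h}\,\big)\qquad(i<j).
\end{equation}

\emph{Step 3: the quadratic estimate.} Put $V_j=\E_jW_{j-1}$ and $z_j=Z_j/Z_{j-1}$. Then $\|V_j\|_{3/2}\le K$, $z_j=\E V_je^{X_j}$ and $W_j=V_je^{X_j}/z_j$. For small $\varepsilon$ we have
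$$
\|e^{X_j}-1\|_{12}\le Ca_j,\qquad\|e^{X_j}-1-X_j\|_3\le Ca_j^2.
$$
By H\"older's inequality, $|z_j-1|\le Ca_j\le1/2$, and $\Delta_j:=W_j-V_j$ satisfies $\|\Delta_j\|_{4/3}\le Ca_j$. Iterating $V_j=\E_j(V_{j-1}+\Delta_{j-1})$, we get $V_j=1+\sum_{1\le i<j}\E_j\Delta_i$. Since $\E X_j=0$, it follows that
$$
\ln z_j\le\E V_jX_j+Ca_j^2=\sum_{1\le i<j}\E\big(\Delta_i\,\E_iX_j\big)+Ca_j^2.
$$
Summing over $j$ and using (\ref{decay}), we obtain
$$
\ln Z_n\le C\sum_{1\le i\le j\le n}a_ia_j\exp\big(-c\sqrt{(j-i)/h}\,\big)\le Ch\sum_{i=1}^na_i^2.
$$
\end{proof}

Let $T_{p,s}$ and $T^*_{p,s}$ denote the infima of those $T\ge1$ for which (\ref{mgf}) and (\ref{tail}), respectively, hold for all centered observables in $L_{\psi_p}$. Both inequalities become weaker as $T$ grows.

\begin{thm}\label{main}
Let $1\le s\le p<\infty$. There are constants $c,C>0$, depending only on $p$ and $s$, such that for every Markov chain
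$$
c\,h_{s/p}\le T^*_{p,s}\le T_{p,s}\le C\,h_{s/p}.
$$
In particular, $T_{p,p}$ is finite if and only if the chain is hypercontractive, and it has the order of the hypercontractivity time.
\end{thm}
\begin{proof}
Put $\omega(u)=u^{s/p}$ and $h=h_\omega$. Then $\omega^{1/s}$ is also a weight, and $\tau_p$ is equivalent to $\|\cdot\|_{\omega^{1/s}}$. The middle inequality was noted in the introduction.

\emph{The upper bound.} Assume that $h<\infty$. Let $\delta=\varepsilon/(2eh)$, with $\varepsilon$ from Lemma \ref{bern}, and let $a_i=\|X_i\|_{\omega^{1/s}}$. If $a_i\le\delta$, put $Y_i=X_i$, so that $\|Y_i\|_\omega\le a_i$.

Suppose that $a_i>\delta$ and $s>1$. Choose $v>1$ such that $a_i\,\omega(v)^{1/s}=\delta\,\omega(v)$, that is, $\omega(v)=(a_i/\delta)^{s'}$. Let $b_i=e\delta\,\omega(v)$ and $U=X_i1_{\{|X_i|>b_i\}}$. For $r\ge v$ we have $\|U\|_r\le a_i\,\omega(r)^{1/s}\le\delta\,\omega(r)$. For $r\le v$ we have
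$$
\E|U|^r\le b_i^{r-v}\,\E|X_i|^v\le b_i^re^{-v},
$$
and so $\|U\|_r\le e\delta\,\omega(r)$ by (\ref{weight}). Thus $Y_i:=U-\E U$ satisfies $\|Y_i\|_\omega\le\varepsilon/h$ and $X_i\le Y_i+2b_i$.

Lemma \ref{bern}, applied to the $Y_i$, now yields
$$
\ln\E\exp\Big(\sum_iX_i\Big)\le\sum_{a_i\le\delta}Cha_i^2+\sum_{a_i>\delta}\big(C\delta+2b_i\big)\le C\delta\sum_i\varphi_{s'}(a_i/\delta).
$$
The final bound holds also for $s=1$, because in that case it is infinite as soon as some $a_i>\delta$. Since $a_i\le C\tau_p(X_i)$ and $\min(2,s')>1$, the first inequality of (\ref{phi}) gives (\ref{mgf}) with $T=C'/\delta$ for a sufficiently large $C'=C'(p,s)$.

\emph{The lower bound.} Assume (\ref{tail}). We verify the conditions of Lemma \ref{sets} with $m_0=3$ and with $CT$ in place of $T$.

Consider a pair of lag $k$ with $m>\max(3,w/5)$, and take the events $E_l$ of Lemma \ref{bridge} with $L=4$. Then $\P(E_l)\le e^{-m/2}\le1/4$. By (\ref{weight}), the observables $X_l=1_{E_l}-\P(E_l)$ satisfy
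$$
\tau_p(X_l)\le C\omega(m/2)^{-1/s}\le C_1\omega(w)^{-1/s}.
$$
Their average is at least $1/4$ with probability at least $e^{-w}/2\ge e^{-2w}$. We normalize them and apply (\ref{tail}) with $x=\omega(w)^{1/s}/(4C_1)$. As $x\ge1/(4C_1)$, we have $\varphi_s(x)\ge c\,\omega(w)$. Therefore $ck\,\omega(w)/T\le2w$, which is condition 1.

Next let $A\in\sigma(\xi_i)$ and $G_l=\E_l1_A-\P(A)$ for $l>i$. By the Markov property $\|G_l\|_1$ does not increase with $l$. The observables $X_l=\operatorname{sgn}G_l-\E\operatorname{sgn}G_l$ satisfy $\tau_p(X_l)\le C$ and $\E1_AX_l=\|G_l\|_1$. Hence, by (\ref{tail}),
$$
\|G_{i+k}\|_1\le\E\Big(\frac1k\sum_{l=i+1}^{i+k}X_l\Big)_+\le C\int_0^\infty e^{-k\varphi_1(x)/T}\,dx.
$$
This is at most $\eta(3)$ when $k\ge CT$, which is condition 2. The last assertion of the theorem follows from Remark \ref{hyprem}.
\end{proof}

\begin{rem}
The validity of (\ref{mgf}) thus depends only on the ratio $s/p$. For instance, Hoeffding's inequality for sub-gaussian observables and Bernstein's inequality for sub-exponential observables hold for the same chains, with constants that agree up to an absolute factor.

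The proof used only that $\omega$ is an unbounded weight. So for any such weight, with $\|\cdot\|_{\omega^{1/s}}$ in place of $\tau_p$, the best constants in (\ref{mgf}) and (\ref{tail}) equal $h_\omega$ up to factors depending only on $s$.
\end{rem}

\section{The triangle inequality, ergodic averages and an exact constant}

We need a sharp estimate for the norm of a rare event.

\beg{lem}\label{ind}
Let $1\le p<\infty$ and $0<\eta<1$, and let $v$ be sufficiently large. Define $K>0$ by $\varphi_p(1/K)=(1-\eta)v$. If $\P(E)\le e^{-v}$, then $\tau_p(1_E-\P(E))\le K$.
\end{lem}
\begin{proof}
The variable $X=1_E-\P(E)$ satisfies $|X|\le1$ and $\E X^2\le e^{-v}$. Hence $\E e^{tX}\le1+e^{-v}(e^{|t|}-1-|t|)$. If $|t|\ge(1-\eta/2)v$, then by Young's inequality
$$
\ln\E e^{tX}\le\ln2+(|t|-v)_+\le|t|-(1-\eta)v\le\varphi_{p'}(Kt).
$$
If $|t|\le(1-\eta/2)v$, then $\ln\E e^{tX}\le\frac12t^2e^{-\eta v/2}$. On the other hand $K\ge1/(v+1)$, so (\ref{phi}) gives $\varphi_{p'}(Kt)\ge\frac12t^2(v+1)^{-2}$ in this range.
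\end{proof}

Let $D_n$ be the supremum of $\tau_p(X_{i+1}+\dots+X_{i+n})$ over all $i$ and all centered observables with $\tau_p(X_l)\le1$. The triangle inequality says that $D_n\le n$.

\begin{thm}\label{dich}
Let $1\le p<\infty$ and $a=\min(2,p')$. If the chain is hypercontractive, then $D_n\le C_p\,k_0^{1-1/a}n^{1/a}$ for all $n$. Otherwise $D_n=n$ for all $n$.
\end{thm}
\begin{proof}
Let (\ref{mgf}) hold with $s=p$. For $n\ge T$, inequality (\ref{phi}) gives
$$
\frac nT\varphi_{p'}(Tt)\le\varphi_{p'}\big(T^{1-1/a}n^{1/a}t\big),
$$
so $D_n\le T^{1-1/a}n^{1/a}$. For $n<T$ this bound follows from $D_n\le n$. The first claim is now a consequence of Theorem \ref{main}. For the second claim, suppose that the chain is not hypercontractive.

\emph{Case 1: for all $n$ and $\eta\in(0,1)$ there are pairs of lag $n$ with $m\ge(1-\eta)w$ and $m$ arbitrarily large.} Apply Lemma \ref{bridge} with $L=2n$, and put $v=m-\ln(2n)$ and $X_l=1_{E_l}-\P(E_l)$. By Lemma \ref{ind}, $\tau_p(X_l)\le1/\varphi_p^{-1}((1-\eta)v)$. The sum $S$ of the $X_l$ is at least $n(1-e^{-v})$ with probability at least $e^{-w}/2$. Since $\P(S\ge x)\le\exp(-\varphi_p(x/\tau_p(S)))$, we get
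$$
D_n\ge n(1-e^{-v})\,\frac{\varphi_p^{-1}\big((1-\eta)v\big)}{\varphi_p^{-1}\big(m/(1-\eta)+\ln2\big)}.
$$
Letting $m\to\infty$ and then $\eta\to0$, we obtain $D_n=n$.

\emph{Case 2: for some $\eta$ and $m_0$, all pairs of some fixed lag satisfy $m\le m_0+(1-\eta)w$.} At this lag $\P(A\cap B)\le e^{m_0}(\P(A)\P(B))^\theta$, where $\theta=1/(2-\eta)>1/2$. As in (\ref{layer}), $\|Y\|_2\le1$ implies $\P(|\E_iY|>x)\le Cx^{-1/(1-\theta)}$. So $\E_i$ maps $L_2$ to $L_{2\beta}$ at this lag for some $\beta>1$, with norm bounded uniformly in $i$. By Jensen's inequality it maps $L_{2r}$ to $L_{2\beta r}$ for every $r\ge1$. Iterating, we find $k$ and $M$ such that $\|\E_iY\|_4\le M\|Y\|_2$ at all lags at least $k$.

At no lag can $\E_i$ be a strict $L_2$-contraction on centered observables, uniformly in $i$, since further iteration would then give $h_1<\infty$. So, given $n$ and $\delta\in(0,1/4)$, there are $i$ and a centered observable $Y$ at time $i+n+k$ with $\|Y\|_2=1$ and $\|\E_iY\|_2\ge1-\delta$. The variables $Y_l=\E_lY$, $i\le l\le i+n$, form a martingale. They satisfy $\|Y_l\|_4\le M$ and $\|Y_l-Y_i\|_2^2\le2\delta$.

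Let $X_l$ be obtained by clipping $Y_l$ to $[-4M^2,4M^2]$ and centering. This changes $Y_l$ by at most $1/4$ in $L_2$, so $\tau_p(X_l)\ge\|X_l\|_2\ge1/2$. The differences $X_l-X_i$ are uniformly bounded and have $L_2$-norm at most $\sqrt{2\delta}$. Since $p<\infty$, their $\tau_p$-norms tend to zero with $\delta$. Hence $D_n=n$.
\end{proof}

So far the observables were allowed to depend on time. Now let the chain be stationary, with marginal law $\pi$ and transition operator $P$, and put $\bar f_n=n^{-1}\sum_{l=1}^nf(\xi_l)$. The chain is \emph{strongly mixing} if the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\sigma(\xi_0)$ and $B\in\sigma(\xi_k)$ tends to zero as $k\to\infty$. No rate is required. Every stationary aperiodic Harris recurrent chain has this property.

\begin{thm}\label{cramer}
Let the chain be stationary and strongly mixing, and let $1\le p<\infty$.\\
1. We have $h_{1/p}<\infty$ if and only if
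$$
\limsup_{n\to\infty}\frac1n\ln\P\big(|\bar f_n-\pi(f)|\ge x\big)<0\quad\text{for every }f\in L_{\psi_p}(\pi)\text{ and }x>0.
$$
2. The chain is hypercontractive if and only if $\|\bar f_n-\pi(f)\|_{\psi_p}\to0$ for every $f\in L_{\psi_p}(\pi)$.
\end{thm}
\begin{proof}
The ``only if'' parts follow from Theorem \ref{main} with $s=1$ and from Theorem \ref{dich}. For the converses let $\gamma=1/p$ in part 1 and $\gamma=1$ in part 2, and suppose that $h_\gamma=\infty$.

By strong mixing, condition 2 of Lemma \ref{sets} holds for all large $T$. So condition 1 fails for every $m_0$ and $T$. Thus for each integer $r\ge1$ there is a pair with $m_r>w_r/5$, with lag at least $k_r=\lceil rw_r^{1-\gamma}\rceil$, and with $w_r\ge r$ as large as we please.

Apply Lemma \ref{bridge} with $L=4$, and let $F_r$ be the union of the subsets of the state space that define the first $k_r$ events $E_l$. For large $w_r$,
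$$
\pi(F_r)\le4k_re^{-w_r/5}\le e^{-w_r/10}.
$$
With probability at least $e^{-2w_r}$, at least half of $\xi_1,\dots,\xi_{k_r}$ lie in $F_r$. Put
$$
f=\sup_r\,w_r^{1/p}1_{F_r}.
$$
Then $\pi(\exp(f^p/20))\le1+\sum_re^{-w_r/20}<\infty$, so $f\in L_{\psi_p}(\pi)$. By taking the $w_r$ large we may assume that $\pi(f)\le1/8$.

In part 1 let $n_r=\lceil k_rw_r^{1/p}\rceil$, so that $n_r\ge\max(k_r,rw_r)$. Since $f\ge0$,
$$
\P\big(\bar f_{n_r}\ge1/4\big)\ge e^{-2w_r}\ge e^{-2n_r/r},
$$
and the decay is not exponential. In part 2 we have $k_r=r$ and
$$
\P\big(\bar f_r-\pi(f)\ge w_r^{1/p}/4\big)\ge e^{-2w_r}.
$$
By Markov's inequality, $\|\bar f_r-\pi(f)\|_{\psi_p}\ge1/12$ for all $r$.
\end{proof}

For bounded observables the sharp factor in \cite{LP,FJS} is $(1+\lambda)/(1-\lambda)$, where $1-\lambda$ is the spectral gap. There is an analogous formula in $L_{\psi_p}$. Let $\rho$ be the least number in $[0,1]$ such that
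\begin{equation}\label{two}
\E f_1(\xi_0)f_2(\xi_1)\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}\qquad\text{for all }f_1,f_2\ge0.
\end{equation}
Let $T^{(N)}_{p,p}$ be the constant $T_{p,p}$ of the chain formed by $N$ independent copies $\xi^1,\dots,\xi^N$ of $\xi$. The upper bound below is the argument of \cite{GRS}. The use of many copies for the converse follows an idea of Gozlan \cite{G}.

\begin{thm}\label{exact}
For every stationary reversible chain and every $1\le p<\infty$,
$$
\sup_{N\ge1}T^{(N)}_{p,p}=\frac{1+\rho}{1-\rho}.
$$
\end{thm}
\begin{proof}
Let $\rho<1$ and $T=(1+\rho)/(1-\rho)$. By (\ref{two}), $P$ contracts $L_{1+\rho}$ into $L_{1+1/\rho}$. Multiplication by $g$ maps the latter space into the former with norm at most $\|g\|_T$. Hence
\begin{equation}\label{holder}
\E\prod_{l=1}^ng_l(\xi_l)\le\prod_{l=1}^n\|g_l\|_T.
\end{equation}
Taking $g_l(\xi_l)=e^{X_l}$ gives (\ref{mgf}). Inequality (\ref{two}) passes to independent copies by Minkowski's integral inequality, so $T^{(N)}_{p,p}\le T$ for all $N$.

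Conversely, let (\ref{mgf}) hold with $s=p$ and the same $T$ for all $N$. We first prove (\ref{holder}) for functions $g_l$ that are bounded and bounded away from zero. We may assume that $\|g_l\|_T=1$. Let $Z$ be the left side of (\ref{holder}), let $\mathbb{Q}$ be the law with density $\prod g_l(\xi_l)/Z$, and let $b_l=\E_{\mathbb{Q}}\ln g_l(\xi_l)$. For $\eta\in(0,1)$ put
$$
E_l=\Big\{\Big|\frac1N\sum_{\nu=1}^N\ln g_l(\xi^\nu_l)-b_l\Big|\le\eta\Big\}.
$$
By the law of large numbers under $\mathbb{Q}$, for large $N$,
$$
\P\Big(\bigcap_lE_l\Big)\ge\frac12Z^N\exp\Big(-N\sum_l(b_l+\eta)\Big).
$$
By Markov's inequality $\P(E_l)\le e^{-v_l}$, where $v_l=NT(b_l-\eta)$. For those $l$ with $b_l>\eta$, let $K_l$ be given by Lemma \ref{ind}. Apply (\ref{mgf}) to $X_l=t_l(1_{E_l}-\P(E_l))$ for these $l$, and optimize the exponential Markov inequality over $t_l\ge0$. This gives
$$
\ln\P\Big(\bigcap_lE_l\Big)\le-\frac1T\sum_{b_l>\eta}\varphi_p\Big(\frac{1-e^{-v_l}}{K_l}\Big)=-\big(1-\eta-o(1)\big)N\sum_l(b_l-\eta)_+.
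$$
Comparing the two estimates and letting $N\to\infty$, $\eta\to0$, we get $\ln Z\le\sum_l(b_l-(b_l)_+)\le0$, as required.

Now put $\sigma=(T-1)/(T+1)$. Let $f_1,f_2$ be positive, bounded and bounded away from zero, with $\|f_i\|_{1+\sigma}=1$. Then $g_i=f_i^{1-\sigma}$ satisfies $\|g_i\|_T=1$ and $\|f_i/\sqrt{g_i}\|_2=1$. Consider the operator $M=\sqrt{g_1}\,P\sqrt{g_2}$ on $L_2(\pi)$. By reversibility and (\ref{holder}), applied to the alternating sequence $g_1,g_2,\dots,g_1$,
$$
\big\langle\sqrt{g_1},(MM^*)^n\sqrt{g_1}\big\rangle\le1\qquad(n\ge1).
$$
Since $M$ preserves positivity, $\langle\phi,(MM^*)^n\phi\rangle$ is bounded in $n$ for every bounded $\phi$. The spectral theorem gives $\|M\|\le1$. Therefore
$$
\langle f_1,Pf_2\rangle=\big\langle f_1/\sqrt{g_1},\,M(f_2/\sqrt{g_2})\big\rangle\le1.
$$
By approximation (\ref{two}) holds with $\sigma$. Thus $\rho\le\sigma$, that is, $T\ge(1+\rho)/(1-\rho)$.
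\end{proof}

We close with two examples. In the first the spectral gap does not give the right constant. In the second there is no spectral gap at all.

\begin{exa}
Consider the stationary simple random walk on a $d$-regular graph with $N$ vertices. Suppose that the nontrivial eigenvalues of $P$ have modulus at most $\lambda<1$. For a centered observable $Y$ at time $k$,
$$
\|\E_0Y\|_4\le\min\big(\lambda^{k/2}\|Y\|_\infty,\ N^{1/4}\lambda^k\|Y\|_2\big),
$$
so $\kappa(u)\le C\min(u,\ln N)$. If $Y$ is the centered indicator of one vertex, then $\|\E_0Y\|_4\ge N^{-1/4}d^{-k}-1/N$, so $\kappa(\ln N)\ge c\ln N$ for large $N$. By Theorem \ref{main}, $T_{p,s}$ has order $(\ln N)^{s/p}$, with constants depending only on $d,\lambda,p,s$. In particular, on expanders the sub-gaussian Hoeffding constant has order $\ln N$, although the constant for bounded observables does not grow with $N$.
\end{exa}

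\begin{exa}\label{exa2}
Fix $\beta>1$. Let $\zeta_i$ be independent variables that take the value $2^r$ with probability $\exp(-2^{r\beta})$, $r\ge1$, and are zero otherwise. Let
$$
\xi_i=\max_{l\ge0}(\zeta_{i-l}-l)=\max(\xi_{i-1}-1,\zeta_i).
$$
For a centered observable $Y$ at time $k$, the function $\E_0Y$ is constant on $\{\xi_0\le k\}$. Hence $\|\E_0Y\|_4\le(2\P(\xi_0>k))^{1/4}\|Y\|_\infty$. Since $\P(\xi_0>k)\le C\exp(-k^\beta/2)$, we get $\kappa(u)\le Cu^{1/\beta}$.

Now let $j=2^r$ and $k<j/2$. The events $\{\xi_0=j\}$ and $\{\xi_k=j-k\}$ and their intersection all have probability $(1+o(1))\exp(-j^\beta)$ as $r\to\infty$. It follows that $\kappa(j^\beta)\ge j/2$ for large $r$. It also follows that every power of $P$ has norm one on the centered functions in $L_2(\pi)$.

By Theorem \ref{main}, inequalities (\ref{mgf}) and (\ref{tail}) hold for this chain with a finite $T$ if and only if $s/p+1/\beta\le1$. By Theorem \ref{cramer}, the large deviations of all observables in $L_{\psi_p}$ decay exponentially if and only if $1/p+1/\beta\le1$.
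\end{exa}

\end{document}
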